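\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{assum}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uu}{\mathfrak U}
\newcommand{\sgn}{\operatorname{sgn}}

\title{An Exact and Decidable Dwell-Time Criterion for Event-Triggered
Stabilization with Smooth Control Lyapunov Functions of Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control Lyapunov function (CLF) $V$ certifies a decay rate $\dot V\le-\gamma(V)$ under continuous-time feedback. Proskurnikov and Mazo asked whether an event-triggered controller with positive dwell time can keep any fraction $\sigma<1$ of this rate, and gave a sufficient condition. We give a necessary and sufficient one. It applies to smooth plants that are polynomial (for instance, affine) in the input, with semialgebraic input constraints and locally bounded controls. The CLF must be smooth and vanish to finite order, and $\gamma$ must be asymptotic to a rational power at zero. Let $\sigma_*$ be the supremum of the fractions attainable with locally uniform dwell time, over all feedbacks and triggering rules. We show that $\sigma_*$ is determined by one inequality in finitely many Lie derivatives of $V$, whose number is computable in advance. Consequently, $\sigma_*$ is a semialgebraic function of finitely many Taylor coefficients at the equilibrium, and it can be computed exactly when the data are algebraic numbers. It can take any value in $[0,1]$. For a fixed feedback, we also give an elementary sign test that decides whether the rate can be kept from event to event, with positive dwell time, under every upper bound on the inter-event times.
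\end{abstract}

\section{Introduction}

A control Lyapunov function (CLF) reduces stabilization to a pointwise choice: at each state, one selects an input that makes the function decrease~\cite{Artstein,Sontag}. A digital controller cannot revise this choice continuously. Sufficiently fast sampling brings the state into any prescribed neighborhood of the equilibrium~\cite{CLSS}, but the sampling rate required may grow without bound as the neighborhood shrinks.

Event-triggered controllers update the input only when the trajectory calls for it. They can be implemented only if consecutive updates are separated by a positive \emph{dwell time}. This property holds when the CLF certifies input-to-state stability with suitable Lipschitz gains~\cite{Tabuada}; other CLF-based designs appear in~\cite{Marchand,Seuret}. Proskurnikov and Mazo~\cite{PM} posed the general question: if a CLF certifies a convergence rate, can an event-triggered controller with positive dwell time certify an arbitrarily close one? They proved that it can under an angle and growth condition on the closed-loop vector field. They also showed by example that their algorithm may fail without this condition.

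Much is known about sampling of locally exponentially stable loops~\cite{Pro20,Lin,VH} and of homogeneous plants~\cite{Grune}. Further sufficient conditions and less conservative triggers are given in~\cite{KK,OngCortes,Kishida}. We are not aware, however, of a criterion that settles the question of~\cite{PM} for a given CLF. When the known conditions fail, one cannot tell whether the fault lies with the estimate, the trigger, the feedback or the CLF itself.

In this paper we obtain such a criterion for smooth plants that are polynomial in the input, with semialgebraic input constraints and locally bounded controls. The CLF is assumed smooth and of finite order, and the rate is assumed asymptotic to a rational power. The criterion is a higher-order version of the usual CLF inequality (Theorem~\ref{thm.main}). It gives the supremum of the fractions of the rate that \emph{any} controller with locally uniform dwell time can keep. Every smaller fraction is attained by the algorithm of~\cite{PM}, after a change of feedback if necessary. The criterion involves no solutions of differential equations, and it makes the question of~\cite{PM} \emph{decidable} from finitely many Taylor coefficients (Theorem~\ref{thm.decide}). For a fixed feedback we add an elementary sign test, of which the condition from~\cite{PM} is the lowest-order case (Theorem~\ref{thm.sign}).

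Higher Lie derivatives have been used to bound inter-event times~\cite{AT12,DM} and in sufficient conditions for sampled-data stabilization~\cite{TT}. Finitely many of them decide whether a semialgebraic set is invariant under a polynomial flow~\cite{LZZ}. That result concerns the sign of a function just after one initial instant. Dwell time requires a sign to persist on an interval \emph{common to all} initial states, although the available margin vanishes at the equilibrium. Even for linear flows, detecting a zero on a prescribed interval is known to be decidable only under Schanuel's conjecture~\cite{COW}. Our proof uses two features of the problem. The margin $1-\sigma$ allows the flow to be replaced by a finite Carleman linearization~\cite{Carleman}. Since the dwell time is not prescribed, the effective Pfaffian estimates of Gabrielov and Vorobjov~\cite{Gab95,Gab98,GV01} then show that a violation of sufficiently high order in time cannot occur at all.

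Section~\ref{sec.prelim} formulates the problem. The criteria are established in Section~\ref{sec.main} and illustrated in Section~\ref{sec.ex}, and Section~\ref{sec.concl} lists their limitations. The appendices prove the lemmas and show that the finite-order assumption cannot be dropped.

\section{Preliminaries and problem setup}\label{sec.prelim}

\subsection{Control Lyapunov functions with a known rate}

Consider the plant
\begin{equation}\label{eq.plant}
\dot x=F(x,u),\qquad x\in\R^d,\quad u\in\R^m.
\end{equation}
Its solution with initial state $x$ and constant input $u$ is denoted by $\xi(t|x,u)$, or simply $\xi(t)$. A set $\Omega\subseteq\R^d\times\R^m$ describes the permitted choices: when the input is updated at the state $x$, the new value must lie in $\Omega(x)=\{u:(x,u)\in\Omega\}$. The case $\Omega=\R^d\times U$ is the \emph{design} problem with input set $U$. The case where $\Omega$ is the graph of a map is the \emph{analysis} problem for a given feedback.

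Let $V$ be positive definite and radially unbounded. Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous, with $\gamma(v)>0$ for $v>0$. Put $W(x,u)=V'(x)F(x,u)$.

\begin{defn}[cf.~\cite{PM}]
$V$ is a \emph{$\gamma$-stabilizing CLF} if a locally bounded, possibly discontinuous, feedback $\uu(x)\in\Omega(x)$ satisfies
\begin{equation}\label{eq.clf}
W(x,\uu(x))\le-\gamma(V(x))\quad\forall x,\qquad F(0,\uu(0))=0.
\end{equation}
\end{defn}

\subsection{CLFs and event-triggered control}

For $\sigma\in(0,1)$, the control goal in~\cite{PM} is
\begin{equation}\label{eq.goal}
\dot V(x(t))\le-\sigma\gamma(V(x(t))).
\end{equation}
It is enforced by the algorithm
\begin{equation}\label{eq.alg}
u(t)=u_i=\uu(x(t_i))\ \text{ on }[t_i,t_{i+1}),\qquad
t_{i+1}=\inf\{t>t_i:W(x(t),u_i)=-\sigma\gamma(V(x(t)))\},
\end{equation}
where $t_0=0$ and the input is frozen if $x(t_i)=0$. Besides regularity, the dwell-time theorem of~\cite{PM} requires that
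\begin{equation}\label{eq.angle}
|V'(x)|\,|F(x,\uu(x))|+|F(x,\uu(x))|^2\le C\,|W(x,\uu(x))|
\end{equation}
on each compact set, with $C$ depending on the set.

\subsection{Problem setup}

We do not restrict the form of the controller.

\begin{defn}
A \emph{controller} assigns to each initial state a finite or infinite sequence of instants $0=t_0<t_1<\dots$ and inputs $u_i\in\Omega(x(t_i))$. Each input is held until the next instant, or forever if there is none. The controller is \emph{$\sigma$-admissible} if~\eqref{eq.goal} holds between these instants and, for initial states in any compact set, the inputs are uniformly bounded and the differences $t_{i+1}-t_i$ are uniformly positive.
\end{defn}

\textbf{Problem.} Given a $\gamma$-stabilizing CLF, find
\[
\sigma_*=\sup\{\sigma\in(0,1):\text{a $\sigma$-admissible controller exists}\},
\]
where $\sup\emptyset=0$. The question of~\cite{PM} is whether $\sigma_*=1$.

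\begin{assum}\label{as.smooth}
$F$ and $V$ are of class $C^\infty$.
\end{assum}

\begin{assum}[finite order]\label{as.order}
There are an integer $\ell\ge1$, a rational $a>0$ and constants $c,\kappa>0$ such that $V(x)\ge c|x|^\ell$ near $x=0$ and $\gamma(v)/v^a\to\kappa$ as $v\to0$.
\end{assum}

\begin{assum}\label{as.alg}
$F$ is a polynomial in $u$ of degree at most $D$, with coefficients depending on $x$. The set $\Omega$ is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$.
\end{assum}

Exponential decay of $V$ corresponds to $a=1$ and polynomial decay to $a>1$. The lower bound on $V$ holds for every positive definite analytic function, by the {\L}ojasiewicz inequality. We call $(d,m,D,\ell,a)$ the \emph{type} of the problem.

\section{Dwell-Time Criteria and Controller Designs}\label{sec.main}

\subsection{The inter-sampling behavior near the equilibrium}

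Put
\[
k=\lceil\ell\max\{1,a\}\rceil+2,\qquad n=\binom{d+k}{d}.
\]
Let $F_k$ and $V_k$ be the Taylor polynomials of $F$ and $V$ of degree $k$ in $x$ at $x=0$. Let $Z(x)\in\R^n$ list all monomials in $x$ of degree at most $k$, including $1$, and write $V_k=\nu^\top Z$. Define the matrix $A(u)$ by requiring $A(u)Z(x)$ to be the Taylor polynomial of degree $k$ of $Z'(x)F(x,u)$. Finally, let
\begin{equation}\label{eq.model}
y(t)=y(t|x,u)=\nu^\top e^{tA(u)}Z(x),\qquad
g(x)=\kappa V_k(x)^a,\qquad
\rho=|x|+\tau|F(0,u)|.
\end{equation}
These quantities depend on the data only through $F_k,V_k,\kappa,a$. Since $k\ge\ell$, Assumption~\ref{as.order} gives
\begin{equation}\label{eq.equiv}
V_k(x)/V(x)\to1,\qquad g(x)/\gamma(V(x))\to1\qquad(x\to0).
\end{equation}
The number $\rho$ measures the size of the solution on $[0,\tau]$. For $|x|\le r$ and $|u|\le R$, it can be made uniformly small by decreasing $r$ and $\tau$. We write $s^+=\max\{s,0\}$.

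\begin{lemma}\label{lem.model}
Let Assumptions~\ref{as.smooth} and~\ref{as.order} hold. For each $R>0$ there are $\tau_0,\rho_0\in(0,1/2]$ and $C_0\ge1$ with the following property. If $|u|\le R$, $0<\tau\le\tau_0$ and $\rho\le\rho_0$, then $\xi(t)$ exists on $[0,\tau]$, $|\xi(t)|\le2\rho$, and
\begin{enumerate}
\item $|V(\xi(t))-y(t)|+|W(\xi(t),u)-\dot y(t)|\le C_0\rho^k$ on $[0,\tau]$;
\item $\rho^\ell\le C_0\big(V(x)+\max_{[0,\tau]}W(\xi(t),u)^+\big)$;
\item if $W(\xi(t),u)\le3\rho^{k-1}$ on $[0,\tau]$, then $\rho^{k-2}\le C_0\min\{V(x),\gamma(V(x))\}$.
\end{enumerate}
\end{lemma}

The next lemma reduces the Problem to a local \emph{holding property}, in which $\gamma$ is evaluated at the initial state.

\medskip\noindent
$(\mathrm H_\sigma)$\quad There are $r,R,\tau>0$ such that for every $x$ with $0<|x|\le r$, some $u\in\Omega(x)$ with $|u|\le R$ satisfies
\[
W(\xi(t|x,u),u)\le-\sigma\gamma(V(x))\qquad\forall t\in[0,\tau].
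\]

\begin{lemma}\label{lem.hold}
Let $V$ be a $\gamma$-stabilizing CLF, let Assumptions~\ref{as.smooth} and~\ref{as.order} hold, and let $0<\sigma'<\sigma<1$.
\begin{enumerate}
\item If a $\sigma$-admissible controller exists, then $(\mathrm H_{\sigma'})$ holds.
\item Suppose $(\mathrm H_\sigma)$ holds. Let $\uu_*(x)$ be the input it provides for small $x\ne0$, and let $\uu_*(x)=\uu(x)$ elsewhere. Then algorithm~\eqref{eq.alg} with feedback $\uu_*$ and parameter $\sigma'$ is $\sigma'$-admissible. On each sublevel set of $V$, sufficiently fast periodic sampling of $\uu_*$ also gives $\dot V\le-\sigma'\gamma(V)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app.lemmas}.

\subsection{A necessary and sufficient condition}

Introduce the Lie derivatives of $V$ with the input held constant:
\[
w_1=W,\qquad w_{j+1}(x,u)=\frac{\partial w_j}{\partial x}(x,u)\,F(x,u).
\]

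\begin{defn}
The \emph{test of order $M$}, denoted by $(\mathrm T_{\sigma,M})$, is the following condition. There are $r,R,C>0$ such that for every $x$ with $0<|x|\le r$, some $u\in\Omega(x)$ with $|u|\le R$ satisfies
\begin{equation}\label{eq.test}
\sigma\gamma(V(x))+\sum_{j=0}^{M}w_{j+1}(x,u)\frac{t^j}{j!}\le Ct^{M+1}\qquad\forall t\ge0.
\end{equation}
\end{defn}

For $M=0$, inequality~\eqref{eq.test} is the usual CLF inequality $w_1\le-\sigma\gamma(V)$. For $M=1$, it requires in addition that $(w_2^+)^2\le4C(-w_1-\sigma\gamma(V))$.

The test only says that the control goal is violated by at most $O(t^{M+1})$. For fixed $t>0$, this tolerance is far larger than $\gamma(V(x))$ when $x$ is small. We will show that, for large $M$, the violation can nevertheless be removed. Given $\sigma,r,R$, consider the following statement about the model~\eqref{eq.model}.

\medskip\noindent
$G_\sigma(\tau,\mu)$\quad For every $x$ with $0<|x|\le r$, some $u\in\Omega(x)$ with $|u|\le R$ satisfies
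\begin{equation}\label{eq.G}
\dot y(t|x,u)+\sigma g(x)\le\rho^{k-1}+\mu\qquad\forall t\in[0,\tau].
\end{equation}

\begin{lemma}\label{lem.gap}
Under Assumptions~\ref{as.smooth}--\ref{as.alg}, there is an integer $M_0$, computable from the type alone, with the following property. Let $r,\tau_1\in(0,1]$ be such that $V_k(x)>0$ for $0<|x|\le r$ and $\tau_1\|A(u)\|\le1$ for $|u|\le R$. Suppose that, for some $C$, the statement $G_\sigma(\tau,C\tau^{M_0+1})$ holds for all $\tau\in(0,\tau_1]$. Then there is $\tau_2>0$ such that $G_\sigma(\tau,\mu)$ holds for all $\tau\in(0,\tau_2]$ and \emph{all} $\mu>0$.
\end{lemma}

The proof is in Appendix~\ref{app.gap}. We can now state the main result.

\begin{theorem}\label{thm.main}
Let $V$ be a $\gamma$-stabilizing CLF and let Assumptions~\ref{as.smooth}--\ref{as.alg} hold. For every $M\ge M_0$,
\begin{equation}\label{eq.main}
\sigma_*=\sup\{\sigma\in(0,1):(\mathrm T_{\sigma,M})\text{ holds}\}.
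\end{equation}
In particular, $\sigma$-admissible controllers exist for all $\sigma\in(0,1)$ if and only if $(\mathrm T_{\sigma,M_0})$ holds for all $\sigma\in(0,1)$. Each $\sigma\in(0,\sigma_*)$ is attained by algorithm~\eqref{eq.alg} with a suitable feedback and, on each sublevel set of $V$, by periodic sampling.
\end{theorem}

\begin{IEEEproof}
Let $(\mathrm G_\sigma)$ denote the following property: there are $r,R,\tau_2>0$ such that $V_k(x)>0$ for $0<|x|\le r$ and $G_\sigma(\tau,\mu)$ holds for all $\tau\in(0,\tau_2]$ and $\mu>0$. We prove, for $0<\sigma'<\sigma$, the implications
\begin{equation}\label{eq.chain}
(\mathrm H_\sigma)\Rightarrow(\mathrm T_{\sigma,M}),\qquad
(\mathrm T_{\sigma,M})\Rightarrow(\mathrm G_{\sigma'}),\qquad
(\mathrm G_\sigma)\Rightarrow(\mathrm H_{\sigma'}).
\end{equation}
In each step $R$ is kept, while $r$ and $\tau$ are decreased so that Lemma~\ref{lem.model} applies. The solutions then stay in the unit ball, where $w_{M+2}$ is bounded for $|u|\le R$. By Taylor's formula,
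\begin{equation}\label{eq.taylor}
\Big|W(\xi(t),u)-\sum_{j=0}^Mw_{j+1}(x,u)\frac{t^j}{j!}\Big|\le C_1t^{M+1},\qquad t\in[0,\tau].
\end{equation}

\emph{Step 1.} Suppose $(\mathrm H_\sigma)$ holds. For $t\le\tau$, inequality~\eqref{eq.test} follows from~\eqref{eq.taylor}. For $t\ge\tau$ it holds after increasing $C$, because its left-hand side is a polynomial of degree at most $M$ with uniformly bounded coefficients.

\emph{Step 2.} Suppose $(\mathrm T_{\sigma,M})$ holds. Choose $r$ and $\tau_1$ as required in Lemma~\ref{lem.gap}, and so small that $\sigma'g(x)\le\sigma\gamma(V(x))$ and $C_0\rho\le1$ whenever $|x|\le r$, $|u|\le R$ and $\tau\le\tau_1$. This is possible by~\eqref{eq.equiv}. For the input from~\eqref{eq.test}, estimate~\eqref{eq.taylor} and Lemma~\ref{lem.model}(1) give
\[
\dot y(t)+\sigma'g(x)\le\rho^{k-1}+(C+C_1)\tau^{M+1},\qquad 0\le t\le\tau\le\tau_1.
\]
Since $\tau^{M+1}\le\tau^{M_0+1}$, Lemma~\ref{lem.gap} yields $(\mathrm G_{\sigma'})$.

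\emph{Step 3.} Suppose $(\mathrm G_\sigma)$ holds. Choose $r$ and $\tau\le\tau_2$ so small that, for $|x|\le r$ and $|u|\le R$,
\[
C_0\rho\le1,\qquad 3C_0\rho\le\frac{\sigma-\sigma'}2,\qquad
\sigma g(x)\ge\frac{\sigma+\sigma'}2\,\gamma(V(x)).
\]
Given $x\ne0$, take the input from~\eqref{eq.G} with $\mu=|x|^{k-1}\le\rho^{k-1}$. By Lemma~\ref{lem.model}(1),
\[
W(\xi(t),u)\le-\sigma g(x)+3\rho^{k-1}\qquad\forall t\in[0,\tau].
\]
Thus Lemma~\ref{lem.model}(3) applies and gives $3\rho^{k-1}\le3C_0\rho\,\gamma(V(x))$. Hence $W(\xi(t),u)\le-\sigma'\gamma(V(x))$, which is $(\mathrm H_{\sigma'})$.

By~\eqref{eq.chain}, the three properties define the same supremum over $\sigma\in(0,1)$. Lemma~\ref{lem.hold} identifies it with $\sigma_*$ and provides the controllers.
\end{IEEEproof}

\begin{remark}
The feedback can be specified without knowing the dwell time. Suppose the test holds with some $\sigma$ and $R$, and let $\sigma'<\sigma$. For each $u\in\Omega(x)$ with $|u|\le R$, consider the time, capped at $1$, during which $W(\xi(t|x,u),u)\le-\sigma'\gamma(V(x))$ persists. For small $x\ne0$, choose any input that achieves at least half of the supremum of these times. By~\eqref{eq.chain}, this choice realizes $(\mathrm H_{\sigma'})$.
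\end{remark}

\subsection{Finite determinacy and decidability}

Let the \emph{jet} of the problem consist of $\kappa$, the coefficients of $F_k$ and $V_k$, and the coefficients in a fixed Boolean description of $\Omega$.

\begin{theorem}\label{thm.decide}
Under the assumptions of Theorem~\ref{thm.main}, $\sigma_*$ depends only on the type and the jet. For each type, it is a semialgebraic function of the jet, defined by a computable formula with rational coefficients. If the jet consists of real algebraic numbers, then $\sigma_*$ is algebraic, and one algorithm, valid for all types, computes it exactly. In particular, it is decidable whether $\sigma_*=1$.
\end{theorem}

\begin{IEEEproof}
The implications~\eqref{eq.chain} use only $V(0)=0$ and Assumptions~\ref{as.smooth}--\ref{as.alg} near $x=0$. By~\eqref{eq.equiv}, they also apply to the truncated data $(F_k,V_k,\kappa v^a,\Omega)$. These data have the same type and the same model~\eqref{eq.model} as the original ones, so $(\mathrm G_\sigma)$ is the same statement for both. Hence~\eqref{eq.main} remains true when the test is applied to the truncated data.

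For those data, each $w_j$ is a polynomial in $x$, $u$ and the jet. If $a=a_1/a_2$ with positive integers $a_1,a_2$, then $z=V_k(x)^a$ is specified by $V_k(x)>0$, $z>0$ and $z^{a_2}=V_k(x)^{a_1}$. Since $M_0$ is computable, $(\mathrm T_{\sigma,M_0})$ is an effectively given first-order formula over the ordered field of reals. So is the definition of the supremum in~\eqref{eq.main}. All claims now follow from the Tarski--Seidenberg theorem on effective quantifier elimination~\cite{BPR}.
\end{IEEEproof}

The coefficients of $V_k$ may be quantified as well. This gives a local answer to another problem raised in~\cite{PM}, that of finding a CLF suitable for event-triggered control.

\begin{corollary}
Let $F$ be smooth and let Assumption~\ref{as.alg} hold. Fix $\ell$ and $\gamma(v)=\kappa v^a$, where $a>0$ is rational. Suppose that $\kappa>0$ and the coefficients of $F_k$ and $\Omega$ are algebraic. Then it is decidable whether some smooth $V$, with $V(0)=0$ and $V(x)\ge c|x|^\ell$ near $0$ for some $c>0$, satisfies $(\mathrm H_\sigma)$ for all $\sigma\in(0,1)$. If so, a polynomial $V$ of degree at most $k$ with these properties can be computed.
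\end{corollary}

\begin{IEEEproof}
By the preceding proof, $V$ has these properties if and only if $V_k$ has them, and this is a first-order condition on $\nu$. One can decide whether the resulting semialgebraic set is empty and, if it is not, compute a point in it~\cite{BPR}.
\end{IEEEproof}

\subsection{A sign test and periodic event-triggered stabilization}

The order $M_0$ is very large. For a fixed feedback, much can be read off from the first $n$ Lie derivatives, and Assumption~\ref{as.alg} is not needed. Let $\uu$ be as in~\eqref{eq.clf} and put
\[
w(x)=(w_1,\dots,w_n)(x,\uu(x)).
\]
For $x\ne0$, the first entry is at most $-\gamma(V(x))<0$. Let $\mathcal W$ be the compact set of limit points of $w(x)/|w(x)|$ as $x\to0$. The \emph{leading entry} of a vector in $\mathcal W$ is its first nonzero entry.

\begin{lemma}\label{lem.rem}
Under Assumptions~\ref{as.smooth} and~\ref{as.order}, there are $r,T_0,C>0$ such that
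$|w_{n+1}(\xi(t|x,u),u)|\le C|w(x)|$ for $u=\uu(x)$, $0<|x|\le r$ and $0\le t\le T_0$.
\end{lemma}

The proof is in Appendix~\ref{app.lemmas}. Consider the integrated form of~\eqref{eq.goal},
\begin{equation}\label{eq.int}
\int_{V(x(t))}^{V(x(t_i))}\frac{dv}{\gamma(v)}\ge\sigma(t-t_i).
\end{equation}
If it holds at $t=t_{i+1}$ for every $i$, then at the event instants $V$ obeys the same rate estimate as under~\eqref{eq.goal}.

\begin{theorem}\label{thm.sign}
Let $V$ be a $\gamma$-stabilizing CLF with feedback $\uu$, and let Assumptions~\ref{as.smooth} and~\ref{as.order} hold.
\begin{enumerate}
\item Suppose some vector in $\mathcal W$ has a positive leading entry. Then there is $T>0$ such that, for every $\tau\in(0,T]$, there are arbitrarily small $x$ with $V(\xi(t|x,\uu(x)))>V(x)$ for all $t\in[\tau,T]$.
\item Suppose all leading entries are negative. Fix $\sigma\in(0,1)$, $T>0$ and a sublevel set $K$ of $V$. Then there is $h>0$ with the following property. Apply $u_i=\uu(x(t_i))$ and let $t_{i+1}$ be the first $t\in\{t_i+h,t_i+2h,\dots\}$ at which~\eqref{eq.int} holds, freezing the input if $x(t_i)=0$. For $x(0)\in K$ and $x(t_i)\ne0$, one has $h\le t_{i+1}-t_i\le T$, and $V(x(t))/V(x(t_i))$ is uniformly bounded on $[t_i,t_{i+1}]$.
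\item Suppose every leading entry is negative and occupies the first or second position. Then algorithm~\eqref{eq.alg} with feedback $\uu$ is $\sigma$-admissible for every $\sigma\in(0,1)$.
\end{enumerate}
\end{theorem}

Thus negativity of the leading entries is necessary and sufficient for $\uu$ to keep the rate from event to event, with locally uniform dwell time, under every upper bound $T$ on the inter-event times.

\begin{IEEEproof}
Write $\omega=w(x)/|w(x)|$. For small $x\ne0$ and $t\le T_0$, Lemma~\ref{lem.rem} and Taylor's formula give
\begin{equation}\label{eq.norm}
\Big|\frac{V(\xi(t))-V(x)}{|w(x)|}-\sum_{j=1}^n\omega_j\frac{t^j}{j!}\Big|\le Ct^{n+1}.
\end{equation}

1) Let $\omega^*\in\mathcal W$ have a positive leading entry. Choose $T\le T_0$ such that $\sum_j\omega_j^*t^j/j!>Ct^{n+1}$ on $(0,T]$. On $[\tau,T]$, this inequality persists for all $\omega$ close to $\omega^*$. Now apply~\eqref{eq.norm}.

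2) Fix $\sigma_1\in(\sigma,1)$ and put
\[
\varphi(t,\omega)=(1-\sigma_1)\omega_1t+\sum_{j=2}^n\omega_j\frac{t^j}{j!}+Ct^{n+1}.
\]
For each $\omega^*\in\mathcal W$, choose $t^*\le\min\{T,T_0\}$, an integer power of $2$, with $\varphi(t^*,\omega^*)<0$. On a neighborhood of $\omega^*$, the value $\varphi(t^*,\omega)$ is bounded above by a negative constant. Finitely many such neighborhoods cover $\mathcal W$, and their union contains $\omega$ for all small $x\ne0$. Hence there is $\eta>0$ such that, for each small $x\ne0$, one of finitely many times $t^*$ satisfies
\[
V(x)-V(\xi(t^*))\ge\sigma_1t^*\gamma(V(x))+\eta|w(x)|.
\]
For small $x$, Assumption~\ref{as.order} gives $\gamma(v)\le(\sigma_1/\sigma)\gamma(V(x))$ for $v\le V(x)$. Therefore~\eqref{eq.int} holds after time $t^*$. Also $\eta|w(x)|\le V(x)$, so~\eqref{eq.norm} bounds $V(\xi(t))/V(x)$ on $[0,t^*]$.

The remaining states of $K\setminus\{0\}$ are bounded away from $0$. By~\eqref{eq.clf} and uniform continuity, \eqref{eq.goal} persists from these states for a time $\tau_K>0$. It suffices to take for $h$ an integer power of $2$ that is smaller than $\tau_K$ and all the $t^*$. By~\eqref{eq.int}, $x(t_{i+1})\in K$, so the argument can be repeated.

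3) Fix $\sigma_1\in(\sigma,1)$. Lemma~\ref{lem.rem} and Taylor's formula for $W$ give
\[
\frac{W(\xi(t),\uu(x))-\sigma_1W(x,\uu(x))}{|w(x)|}\le(1-\sigma_1)\omega_1+\omega_2t+C't^2.
\]
Here $\omega_1<0$, and each $\omega^*\in\mathcal W$ has $\omega_1^*<0$ or $\omega_2^*<0$. So, for $\omega$ near $\omega^*$, the right-hand side is nonpositive on a time interval independent of $\omega$. By compactness, $(\mathrm H_{\sigma_1})$ holds with $u=\uu(x)$. Apply Lemma~\ref{lem.hold}(2).
\end{IEEEproof}

\begin{remark}
The ideal of smooth functions generated by the products $F_i\,\partial V/\partial x_j$ and $F_iF_j$ contains $w_1$ and is invariant under Lie differentiation. Hence $|w_j|\le C(|V'||F|+|F|^2)$ on bounded sets. Condition~\eqref{eq.angle} therefore implies $|w(x)|\le C|W(x,\uu(x))|$, so that every leading entry is negative and in the first position. For smooth data of finite order and locally bounded feedback, the dwell-time positivity proved in~\cite{PM} is thus a special case of Theorem~\ref{thm.sign}(3).
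\end{remark}

\section{Examples}\label{sec.ex}

Both examples are planar polynomial plants, affine in a scalar input:
\begin{equation}\label{eq.ex}
\dot x_1=-x_2-q(x,u)x_1,\qquad \dot x_2=x_1-q(x,u)x_2.
\end{equation}
In polar coordinates $(r,\theta)$, they read $\dot r=-qr$, $\dot\theta=1$. We take $V=r^2$, so that $W=-2r^2q$. In both cases $|V'||F|\ge2r^2$, while $W=O(r^3)$ for bounded inputs. Hence no locally bounded feedback satisfies~\eqref{eq.angle}.

\subsection{Dwell time can cost any fraction of the rate}

Let $b\in[0,1]$, $\Omega=\R^2\times[-2,2]$ and
\begin{equation}\label{eq.q1}
q=(x_1^2-r^4)^2+br^8+r^6x_1u.
\end{equation}
With $s=x_1/r^2$, one has $W=-2V^5[(s^2-1)^2+b+su]$. Since $(s^2-1)^2+2|s|\ge1$, the feedback $\uu=2\sgn x_1$ makes $V$ a $\gamma$-stabilizing CLF with $\gamma(v)=2v^5$.

We claim that $\sigma_*=b$. The input $u\equiv0$ gives $\sigma_*\ge b$. Conversely, let a $\sigma$-admissible controller have dwell time at least $\tau\in(0,1]$ near the origin. Start with $s=2$, $x_2>0$ and small $r$, so that $\theta=\pi/2-O(r)$. Before time $\tau$, the variable $s=\cos\theta/r$ passes through both $1$ and $-1$ under one input $u$. Thus $b+u\ge\sigma$ and $b-u\ge\sigma$, whence $\sigma\le b$. The loss does not shrink as the dwell time decreases.

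On the other hand, $w_j=-2r^6(d/d\theta)^{j-1}\cos^4\theta+O(r^8)$. Every leading entry is negative, and it occupies the first or the fifth position. By Theorem~\ref{thm.sign}(2), every fraction $\sigma<1$ can be kept at the event instants. For $b<1$, this example also shows that the restriction on positions in Theorem~\ref{thm.sign}(3) cannot be omitted.

\subsection{The feedback may have to be redesigned}

Let $\Omega=\R^2\times\R$ and $q=r^4+x_1^2+x_1(u-x_2)$. The linear feedback $\uu=x_2$ satisfies~\eqref{eq.clf} with $\gamma(v)=2v^3$.

With this feedback, algorithm~\eqref{eq.alg} has no locally uniform dwell time for any $\sigma$. Indeed, fix a small $t^*>0$ and start at the angle $\pi/2-t^*$. At the angle $\pi/2-\varepsilon$,
\[
q/r^2\to\sin\varepsilon\,(\sin\varepsilon+\cos t^*-\cos\varepsilon)\qquad\text{as }r(0)\to0.
\]
The limit is negative for small $\varepsilon>0$, so an event occurs before time $t^*$.

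Nevertheless, $\sigma_*=1$. Put $\uu_*(x)=r\sgn x_2$ if $|x_2|\ge|x_1|$, and $\uu_*(x)=x_2$ otherwise. Hold this input on $[0,0.1]$, during which $r$ changes by $O(r^3)$. In the first case $|\cos\theta|\le0.8$ throughout, and $|u-x_2|\le r\cos^2\theta+O(r^3)$. In the second case $|\cos\theta|\ge0.6$, and $|u-x_2|\le0.1r+O(r^3)$. In both cases $|u-x_2|\le0.8|x_1|+Cr^3$, so that
\[
q\ge r^4+0.2x_1^2-C|x_1|r^3\ge r^4-C'r^6.
\]
Thus $(\mathrm H_\sigma)$ holds for every $\sigma<1$.

\section{Conclusion}\label{sec.concl}

Under Assumptions~\ref{as.smooth}--\ref{as.alg}, finitely many Lie derivatives of a CLF determine how much of its decay rate survives the requirement of a locally uniform dwell time with locally bounded inputs. The answer depends only on a finite jet at the equilibrium and is computable from algebraic data.

The order $M_0$ supplied by our proof is far too large for practical computation, and we do not know the least order that suffices. The decision procedure does not produce a numerical value of the dwell time, nor does it tell whether the supremum $\sigma_*$ is attained. Controllers that allow $V$ to increase are treated only in Theorem~\ref{thm.sign}, for a fixed feedback.

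\appendices

\section{Proofs of Lemmas~\ref{lem.model}, \ref{lem.hold} and~\ref{lem.rem}}\label{app.lemmas}

\subsection{Proof of Lemma~\ref{lem.model}}

All estimates are uniform in $|u|\le R$. Put $p=F(0,u)$, and let $L$ be a Lipschitz constant of $F(\cdot,u)$ on the unit ball. Take $\tau_0\le1/2$ with $L\tau_0\le1/8$. Take $\rho_0\le1/2$ such that $V(x)\ge c|x|^\ell$ for $|x|\le2\rho_0$. Gronwall's inequality gives $|\xi(t)|\le\rho e^{Lt}\le2\rho$ on $[0,\tau]$.

1) By the definition of $A(u)$,
\[
\frac d{dt}Z(\xi(t))=A(u)Z(\xi(t))+O(\rho^{k+1}).
\]
Variation of constants gives $Z(\xi(t))=e^{tA(u)}Z(x)+O(\rho^{k+1})$. Moreover, $V(\xi)=\nu^\top Z(\xi)+O(|\xi|^{k+1})$. Since $V'(\xi)=V_k'(\xi)+O(|\xi|^k)$, we also have $W(\xi,u)=\nu^\top A(u)Z(\xi)+O(|\xi|^k)$. The claim follows.

2) We have $|\xi(\tau)-x-\tau p|\le2L\tau\rho\le\rho/4$. Hence $\rho\le2|x|+|\xi(\tau)|+\rho/4$, so that $\max\{|x|,|\xi(\tau)|\}\ge\rho/4$. Therefore
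\[
c(\rho/4)^\ell\le\max\{V(x),V(\xi(\tau))\}\le V(x)+\max_{[0,\tau]}W(\xi(t),u)^+.
\]

3) Since $k-1>\ell$, the last inequality gives $V(x)\ge c'\rho^\ell$ after $\rho_0$ is decreased. For small $\rho_0$ we also have $\gamma(V(x))\ge\kappa V(x)^a/2\ge c''\rho^{\ell a}$. It remains to note that $k-2\ge\max\{\ell,\ell a\}$ and to enlarge $C_0$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem.hold}}

1) For an initial state $x$ in the unit ball, let $u\in\Omega(x)$ be the first input of the controller. There are $R,\tau>0$, independent of $x$, such that $|u|\le R$ and $u$ is held for time at least $\tau$. Decrease $\tau$ and restrict $x$ to a small ball so that Lemma~\ref{lem.model} applies. Since $W(\xi(t),u)\le0$ on $[0,\tau]$, parts 3) and 1) of that lemma give $\rho^k\le C_0V(x)$ and $|y(t)|\le(1+C_0^2)V(x)$.

By the Cayley--Hamilton theorem, $y$ solves a monic linear differential equation of order $n$, whose constant coefficients lie in a fixed compact set. For all solutions of all such equations,
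\[
\max_{[0,\tau]}|\dot y|\le C_\tau\max_{[0,\tau]}|y|.
\]
Indeed, both maxima are continuous on the compact set of coefficients and unit initial data, and the second one does not vanish there.

Consequently $|W(\xi(t),u)|\le C_1V(x)$, and
\[
(1-C_1t)V(x)\le V(\xi(t))\le V(x),\qquad t\in[0,\tau].
\]
By Assumption~\ref{as.order}, $\sigma\gamma(V(\xi(t)))\ge\sigma'\gamma(V(x))$ for all sufficiently small $t$ and $x$. Together with~\eqref{eq.goal}, this gives $(\mathrm H_{\sigma'})$.

2) Fix $\sigma''\in(\sigma',\sigma)$. Decrease $r$ so that $\sigma\gamma(V(x))\ge\sigma''\gamma(v)$ whenever $|x|\le r$ and $0\le v\le V(x)$. Use the input from $(\mathrm H_\sigma)$ for $0<|x|\le r$, and $\uu$ elsewhere. For each sublevel set $K$ of $V$ there is $\tau_K>0$ such that
\begin{equation}\label{eq.persist}
W(\xi(t),u)\le-\sigma''\gamma(V(\xi(t))),\qquad x\in K,\quad u=\uu_*(x),\quad t\in[0,\tau_K].
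\end{equation}
For $x=0$ this is trivial. For $0<|x|\le r$ it follows from $(\mathrm H_\sigma)$, because $V(\xi(t))\le V(x)$. For $|x|>r$, the function $W+\sigma''\gamma(V)$ is initially bounded above by a negative constant, and the inputs are bounded. So~\eqref{eq.persist} follows from uniform continuity.

This proves the claim about periodic sampling. Now let $x\ne0$ and suppose that algorithm~\eqref{eq.alg} with parameter $\sigma'$ fires at a time $t<\tau_K$. By~\eqref{eq.persist}, $\xi(t)=0$, and then $\xi$ vanishes on $[t,\tau_K]$. Hence $F(0,u)=0$, and uniqueness of solutions gives $x=0$, a contradiction. The algorithm enforces $\dot V\le-\sigma'\gamma(V)$, so it leaves $K$ invariant. Its inputs are therefore bounded, and all its inter-event times are at least $\tau_K$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem.rem}}

Let $R$ bound $|\uu|$ on the unit ball. Choose $r$ and $T_0$ so that Lemma~\ref{lem.model} applies with $\tau=T_0$ for $|x|\le r$ and $|u|\le R$. Put $p=F(0,u)$ and $\delta=|x|+|p|$, so that $T_0\delta\le\rho\le\delta$.

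Let $\mathcal I$ be the ideal of smooth functions of $(x,u)$ generated by the monomials of degree $k+1$ in the components of $x$ and $p$. We have $F(x,u)=p+B(x,u)x$ with a smooth matrix $B$, and $p$ does not depend on $x$. Hence $\mathcal I$ is invariant under Lie differentiation. By Taylor's formula, it contains $V-\nu^\top Z$ and the entries of $Z'F-AZ$. By induction, $w_j-\nu^\top A^jZ\in\mathcal I$ for all $j$. The Cayley--Hamilton theorem now gives continuous functions $c_j$ with
\[
w_{n+1}+\sum_{j=1}^nc_j(u)w_j\in\mathcal I.
\]
Along $\xi(t)$, the vector $(w_1,\dots,w_n)$ therefore solves a linear equation with bounded coefficients and forcing $O(\delta^{k+1})$. It follows that
\begin{equation}\label{eq.wj}
|w_j(\xi(t),u)|\le C(|w(x)|+\delta^{k+1}),\qquad 1\le j\le n+1,\quad t\in[0,T_0].
\end{equation}
It remains to show that $\delta^{k+1}\le C|w(x)|$.

By~\eqref{eq.clf} and Assumption~\ref{as.order}, $V(x)\le C|w(x)|^{1/a}$ for small $x$. Lemma~\ref{lem.model}(2) and~\eqref{eq.wj} then give
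\[
\delta^\ell\le C\big(|w(x)|^{1/a}+|w(x)|+\delta^{k+1}\big).
\]
If $\delta\le\delta_0$ with $\delta_0$ small, the last term can be absorbed into the left-hand side. Then $|w(x)|\ge c'\delta^{k-2}$, which suffices.

If $\delta>\delta_0$ and $r\le\delta_0/2$, then $u$ lies in the compact set $\{|u|\le R,\ |F(0,u)|\ge\delta_0/2\}$. For each $u$ in this set, $V(\xi(t|0,u))\ge c(t|p|/2)^\ell$ for small $t$. Hence $w_j(0,u)\ne0$ for some $j\le\ell\le n$. By compactness, $|w(x)|$ is bounded below by a positive constant once $r$ is decreased. Since $\delta$ is bounded, the proof is complete.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem.gap}}\label{app.gap}

We first recall two published results; see~\cite{GV04} for a survey.

A \emph{Pfaffian chain} on an open domain $\mathcal O$ is a sequence of analytic functions $f_1,\dots,f_s$ of $z\in\mathcal O$ such that each partial derivative of $f_i$ is a polynomial in $z,f_1,\dots,f_i$. A \emph{Pfaffian function} is a polynomial in $z$ and the members of a chain. A \emph{basic set} is defined by finitely many Pfaffian equations and strict inequalities with a common chain. A \emph{restricted sub-Pfaffian set} is a coordinate projection of a finite union of basic sets lying in a closed cube inside $\mathcal O$. The \emph{format} of such a description records the number of variables, the length of the chain, the number of functions and basic sets, and all degrees. The coefficients are arbitrary reals and are not part of the format.

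\begin{itemize}
\item[(P1)] \emph{Effective complement theorem}~\cite{GV01}. The complement, within a cube, of a restricted sub-Pfaffian subset of that cube is restricted sub-Pfaffian. Its format is bounded by a computable function of the original format.
\item[(P2)] \emph{Effective {\L}ojasiewicz inequality}~\cite{Gab95,Gab98}. Let $Y$ be a basic set and $\phi$ a Pfaffian function with the same chain. Let $z_*\in\mathcal O$ lie in the closure of $Y\cap\{\phi>0\}$. Then $z_*$ lies in the closure of $\{z\in Y:\phi(z)>\varepsilon|z-z_*|^Q\}$ for some $\varepsilon>0$. Here $Q$ can be taken to be an integer computable from the formats of $Y$ and $\phi$.
\end{itemize}

The algorithm in~\cite{GV01} uses an oracle to \emph{construct} the complement. We use only the bound on its format, which is unconditional.

Consider the set of violations
\[
X=\{(\tau,\mu)\in(0,\tau_1]\times(0,1]:G_\sigma(\tau,\mu)\text{ is false}\}.
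\]

\emph{Step 1: $X$ is restricted sub-Pfaffian, and its format is bounded computably in terms of the type.}
The only non-algebraic ingredient of~\eqref{eq.G} is the matrix $E=e^{tA(u)}$, where $\|tA(u)\|\le1$. By the Jordan normal form, $E=e^{tA(u)}$ if and only if there are complex matrices $S,\Lambda,N$ such that
\begin{gather*}
\det S\ne0,\qquad \Lambda N=N\Lambda,\qquad tA(u)S=S(\Lambda+N),\qquad
ES=S\,e^{\Lambda}\sum_{j=0}^{n-1}\frac{N^j}{j!},
\end{gather*}
where $\Lambda$ is diagonal and $N$ is strictly upper triangular. After scaling $S$, all entries of $S,\Lambda,N$ may be required to have modulus at most $1$.

The real and imaginary parts of the diagonal entries of $e^\Lambda$ are $e^\alpha\cos\beta$ and $e^\alpha\sin\beta$, with $|\alpha|,|\beta|\le1$. These are polynomials in the Pfaffian chain $e^\alpha$, $\tan(\beta/2)$, $\cos^2(\beta/2)$, which is defined for $|\beta|<\pi$.

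By Assumption~\ref{as.alg}, $A(u)$ and $F(0,u)$ are polynomials in $u$ of degree at most $D$. The quantities $|x|$, $|F(0,u)|$ and $g(x)$ can be represented by auxiliary variables subject to polynomial conditions. Thus $X$ is defined by a first-order formula with Pfaffian atoms, whose size is bounded computably in terms of the type. All its variables range over bounded boxes, and rescaling these boxes to cubes changes only coefficients. In particular, the values of $\sigma,r,R,\tau_1$ and of the jet do not affect the format.

Unions, intersections and projections preserve restricted sub-Pfaffian sets, with computable growth of the format. Negations and universal quantifiers are handled by (P1). This proves Step 1.

Let $M_0$ be the exponent provided by (P2) for this bound on the format and for $\phi$ a coordinate function. It is computable from the type.

\emph{Step 2: $X$ has no points with small $\tau$.}
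Suppose that $X$ contains points with arbitrarily small $\tau$. Lift them to the finitely many basic sets that project onto $X$. A subsequence lies in a single basic set $Y$ and converges to a point $z_*$ of the closed cube, whose $\tau$-coordinate is zero. Since $\mu>0$ on $Y$, we can apply (P2) with $\phi=\mu$. It yields points $z^{(i)}\in Y$ converging to $z_*$ whose projections $(\tau^{(i)},\mu^{(i)})\in X$ satisfy
\[
\mu^{(i)}>\varepsilon|z^{(i)}-z_*|^{M_0}\ge\varepsilon(\tau^{(i)})^{M_0},\qquad 0<\tau^{(i)}\to0.
\]
On the other hand, $G_\sigma(\tau,\mu)$ becomes weaker as $\mu$ grows. The hypothesis of the lemma therefore gives $\mu<C\tau^{M_0+1}$ on $X$, which is a contradiction.

Hence, for some $\tau_2>0$, the statement $G_\sigma(\tau,\mu)$ holds for all $\tau\in(0,\tau_2]$ and $\mu\in(0,1]$, and thus for all $\mu>0$.\hfill$\blacksquare$

\section{Discussion on Assumption~\ref{as.order}}

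Without Assumption~\ref{as.order}, even the tests of all orders together do not determine $\sigma_*$. In the plant~\eqref{eq.ex}, replace the function $q$ from~\eqref{eq.q1} by $e^{-1/r^2}q$, with $b=0$, and put $\gamma(v)=2v^5e^{-1/v}$. The data remain smooth and $\uu=2\sgn x_1$ still satisfies~\eqref{eq.clf}. The argument of Section~\ref{sec.ex}-A gives $\sigma_*=0$.

Now fix $\sigma\in(0,1)$ and $M$. Hold $u=\uu(x)$ on $[0,1]$, starting from a small radius $r$. The time derivative of $e^{1/|\xi|^2}$ equals $2q/|\xi|^2$, which is bounded. Hence $e^{-1/|\xi(t)|^2}$ stays comparable to $e^{-1/r^2}$. It follows that $W(\xi(t),u)$ and its time derivative are $O(r^6e^{-1/r^2})$.

At $t=0$, the function $W(\xi(t),u)+\sigma\gamma(V(x))$ is at most $-2(1-\sigma)r^{10}e^{-1/r^2}$. It is therefore nonpositive for $t\le\varepsilon r^4$, with $\varepsilon>0$ independent of $x$. For $\varepsilon r^4\le t\le1$, it is $O(e^{-1/r^2})=O(t^{M+1})$. As in Step 1 of the proof of Theorem~\ref{thm.main}, this gives $(\mathrm T_{\sigma,M})$. Thus every test is passed, although no $\sigma$-admissible controller exists.

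\end{document}
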